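# On the number of integrality conditions that single out standard imsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian network (BN) structures over $n$ variables are represented by standard imsets, which are the vertices of a polytope $\mathsf P$. Studený and Vomlel proved that a point of $\mathsf P$ whose $2^n$ components are all integers is a standard imset. By a result of Hemmecke, Lindner and Studený, about $n^3/6$ integrality conditions lead to the same conclusion. We reduce this number to within a logarithmic factor of the optimum. First, there are $O(n^2\log n)$ linear forms with integer coefficients whose integrality forces a point of $\mathsf P$ to be a standard imset, while fewer than $\binom n2$ such forms never suffice. Second, $O(n^2\log^2 n)$ forms suffice on the outer approximation of $\mathsf P$ given by the linear constraints of Studený and Vomlel. Third, for graphs with a fixed positive bound on the number of parents, the optimal number of forms has order $n\log n$. The forms are obtained by random choice, and the constants are large, so the improvement is asymptotic.

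*Keywords:* Structural learning Bayesian nets; Standard imset; Characteristic imset; Lattice point; Integrality constraint

## 1. Motivation

Score-based learning of a BN structure means finding an acyclic directed graph that best fits the data according to some quality criterion. In the algebraic approach of [10], a graph over $n$ variables is replaced by its *standard imset*, an integer vector with $2^n$ components that depends only on the BN structure. Score equivalent decomposable criteria are affine functions of this vector. Learning thus becomes linear optimization over the convex hull $\mathsf P$ of the standard imsets [13].

The starting point of this paper is the theorem of Studený and Vomlel [12, Theorem 1] that every lattice point in $\mathsf P$ is a standard imset. It has two hypotheses, membership in $\mathsf P$ and integrality, and both have since been weakened. Studený and Haws [11] replaced $\mathsf P$ by an outer approximation $\mathsf Q$, confirming Conjecture 2 of [12]. Hemmecke, Lindner and Studený [4, Corollary 3.8] showed that, after a change of coordinates, a BN structure is determined by zero-one components indexed by pairs and triples of variables. Hence only these $\binom{n+1}{3}$ components need to be assumed integral. This is the smallest number of integrality conditions we know of in the literature.

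We ask how many conditions are really needed if arbitrary linear forms with integer coefficients are allowed. Replacing the integrality of all variables by that of a few linear forms was studied for general integer programs in [1,9]. In the family-variable encoding of graphs [5], quadratically many conditions obviously suffice, one for each possible arrow. Those conditions cannot be transferred to imsets, because the presence of an arrow is not a function of the BN structure.

Section 3 shows that the cubic bound cannot be improved by omitting components, and gives the general lower bound $\binom n2$. After preparations in Section 4, we prove in Section 5 that $O(n^2\log n)$ conditions suffice for $\mathsf P$ and $O(n^2\log^2n)$ for $\mathsf Q$. Section 6 treats graphs with few parents.

## 2. Basic concepts

Throughout, $N$ is a set of $n\geq3$ variables, $\mathcal P(N)$ is its power set, and $\mathcal T$ is the class of its three-element subsets, called *triples*. Logarithms are to base 2.

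### 2.1. Standard and characteristic imsets

A directed graph over $N$ is identified with its set of arrows. Loops are excluded, but two opposite arrows are allowed. Let $\delta_A\in\mathbb R^{\mathcal P(N)}$ be the unit vector indexed by $A\subseteq N$. For a directed graph $G$ with parent sets $\mathrm{pa}_G(i)$, put

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{\mathrm{pa}_G(i)}-\delta_{\{i\}\cup\mathrm{pa}_G(i)}\bigr).$$

If $G$ is acyclic, $u_G$ is its *standard imset*. We write $\mathsf S$ for the set of standard imsets and $\mathsf P$ for its convex hull.

To any $u\in\mathbb R^{\mathcal P(N)}$ we assign the vector

$$c_u(A)=1-\sum_{B\supseteq A}u(B),\qquad A\subseteq N.$$

By Möbius inversion, $u\mapsto c_u$ is an affine bijection that preserves lattice points in both directions. Writing $c_G$ for $c_{u_G}$, substitution gives

$$c_G(A)=\bigl|\{i\in A;\ A\setminus\{i\}\subseteq \mathrm{pa}_G(i)\}\bigr|\qquad\text{for }A\neq\emptyset. \tag{1}$$

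For acyclic $G$ this is a zero-one vector, the *characteristic imset* [4]. Its values on pairs describe the underlying undirected graph of $G$.

### 2.2. The outer approximation

Let $\mathsf Q$ be the set of vectors $u\in\mathbb R^{\mathcal P(N)}$ satisfying the constraints from [12, Section 3]:

- **(A)** $\sum_Bu(B)=0$, and $\sum_{B\ni a}u(B)=0$ for each $a\in N$.
- **(B)** $\sum_Bm(B)\,u(B)\geq0$ for each supermodular function $m:\mathcal P(N)\to\mathbb R$.
- **(C)** $\sum_{B\in\mathcal A}u(B)\leq1$ for each non-empty class $\mathcal A$ of non-empty sets that is closed under supersets.

It is shown in [12] that $\mathsf Q$ is a polyhedron containing $\mathsf P$. The conjectured equality $\mathsf P=\mathsf Q$ fails for $n=5$, by an example of Orlinskaya discussed in [2]. We use two results of Studený and Haws [11].

- **(F1)** Every vector satisfying (A) and (C) is a convex combination of vectors $u_G$ for directed, not necessarily acyclic, graphs $G$.
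- **(F2)** Every lattice point in $\mathsf Q$ belongs to $\mathsf S$.

In [11], (F1) is expressed in terms of family variables. Our form can also be checked directly. The vector $y=\delta_N-\delta_\emptyset-u$ has total sum zero and a non-negative sum over every class closed under supersets. The feasibility criterion for network flows therefore gives $y=\sum_{i,\,B\not\ni i}\eta(i|B)(\delta_{B\cup\{i\}}-\delta_B)$ with $\eta\geq0$. Summing over the sets containing $i$ yields $\sum_B\eta(i|B)=1$. Thus $u$ is the expectation of $u_G$ when the parent sets are chosen independently according to $\eta$.

### 2.3. Integrality tests

**Definition 1** (*decisive system*). A *test* is an affine function on $\mathbb R^{\mathcal P(N)}$ whose coefficients, including the constant term, are integers. A vector *passes* the test if the value at that vector is an integer. A system of tests is *decisive* for $\mathsf X\subseteq\mathsf Q$ if every point of $\mathsf X$ that passes all of them is a standard imset. The least size of such a system is denoted by $\tau(\mathsf X)$.

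The constant term does not affect passing, so tests may be taken to be linear. Every integer combination of the components $c_u(A)$ is a test, and every standard imset passes all tests. In this language, Theorem 1 of [12] says that the components of $u$ are decisive for $\mathsf P$, and (F2) says the same for $\mathsf Q$.

The *integrality number* of [9] only requires the convex hull of the passing points to equal the integer hull. Our requirement is stronger, so $\tau(\mathsf Q)$ bounds the integrality number of $\mathsf Q$ from above.

## 3. Elementary bounds

For points of $\mathsf P$, the second claim of the next lemma follows from [4, Corollary 3.8]. We extend it to $\mathsf Q$ by a linear version of [4, Lemma 3.9].

**Lemma 1** (*pairs and triples suffice*). *Let $u\in\mathsf Q$. Then $0\leq c_u\leq1$ and, for distinct $i,j,k\in A\subseteq N$,*

$$c_u(A)\leq c_u(A\setminus\{i\})+c_u(A\setminus\{j\}), \tag{2}$$

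$$c_u(A)\geq c_u(A\setminus\{i\})+c_u(A\setminus\{j\})+c_u(A\setminus\{k\})-2. \tag{3}$$

*If $c_u$ is integral on all pairs and triples, then $u\in\mathsf S$.*

**Proof.** By (A), $c_u(A)=1$ for $|A|\leq1$. For non-empty $A$, let $m_A$ be the indicator of the class of supersets of $A$. Constraint (C) for this class gives $c_u(A)\geq0$, and (B) for $m_A$ gives $c_u(A)\leq1$. Inequality (2) is (C) for the class of sets containing $A\setminus\{i\}$ or $A\setminus\{j\}$.

Inequality (3) is (B) for
$$m=m_{A\setminus\{i\}}+m_{A\setminus\{j\}}+m_{A\setminus\{k\}}-m_A.$$
To see that $m$ is supermodular, put $Z=A\setminus\{i,j,k\}$. One has $m(B)=\max\{0,|B\cap\{i,j,k\}|-1\}$ if $Z\subseteq B$, and $m(B)=0$ otherwise. For two sets that both contain $Z$, the supermodular inequality follows from the convexity of $x\mapsto\max\{0,x-1\}$. In the other cases it holds because $m$ is non-negative and non-decreasing.

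Now assume integrality on pairs and triples. We show $c_u(A)\in\{0,1\}$ for $|A|\geq4$ by induction on $|A|$. If two of the values $c_u(A\setminus\{i\})$ vanish, (2) gives $c_u(A)=0$. Otherwise at least three of them equal 1, and (3) gives $c_u(A)=1$. So $u$ is a lattice point and (F2) applies. □

**Proposition 1** (*single components*). *A system of components of $c_u$ is decisive for $\mathsf P$ iff it contains all $\binom{n+1}3$ components indexed by pairs and triples. A system of components of $u$ that is decisive for $\mathsf P$ has at least $2^{n-2}$ members.*

**Proof.** Sufficiency in the first claim is Lemma 1. For necessity, the characteristic imsets of the empty graph and of the graph $a\to b$ differ only at $\{a,b\}$. Those of $a\to b\leftarrow a'$ and $a\to b\to a'$ differ only at $\{a,b,a'\}$. Here all other nodes are isolated. In each case the midpoint has exactly one non-integral component, which must therefore be tested.

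For the second claim, fix distinct $a,b$ and let $Z\subseteq N\setminus\{a,b\}$. Take a complete acyclic graph whose ordering begins with $Z,a,b$. Its standard imset is 0, and deleting $a\to b$ changes it to $\delta_Z-\delta_{Z\cup\{a\}}-\delta_{Z\cup\{b\}}+\delta_{Z\cup\{a,b\}}$. The midpoint is non-integral only at these four sets. The $2^{n-2}$ choices of $Z$ give disjoint quadruples, and each must contain a tested set. □

The lower bound for general tests is the usual parity argument; compare the midpoint lemma in [8].

**Lemma 2** (*lower bound*). *If $\emptyset\neq\mathsf S'\subseteq\mathsf S$, then $\tau(\operatorname{conv}\mathsf S')\geq\log|\mathsf S'|$. In particular, $\tau(\mathsf Q)\geq\tau(\mathsf P)\geq\binom n2$.*

**Proof.** With fewer than $\log|\mathsf S'|$ tests, two distinct elements of $\mathsf S'$ have the same test values modulo 2. Their midpoint $u$ passes all tests, although $c_u$ has a component equal to $1/2$. Finally, $|\mathsf S|\geq2^{\binom n2}$, because every undirected graph has an acyclic orientation. □

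## 4. Auxiliary results

### 4.1. The fractional part on triples

Given an undirected graph $\Gamma$ over $N$ and a set of arrows $G$, let $I(\Gamma,G)$ be the class of triples on which $\Gamma$ induces a path $a-b-a'$ such that both $a\to b$ and $a'\to b$ belong to $G$. For an acyclic orientation $G$ of $\Gamma$, these are the immoralities of $G$.

**Lemma 3** (*fractional part*). *Let $u\in\mathsf Q\setminus\mathsf S$ have $c_u$ integral on pairs, and let $\Gamma$ be the graph whose edges are the pairs with value 1. Suppose that $u=\sum_{G\in\mathcal G}\lambda_Gu_G$ is a convex combination over directed graphs, with all $\lambda_G>0$. Put*

$$H=\bigcap_{G\in\mathcal G}G,\qquad D_G=I(\Gamma,G)\setminus I(\Gamma,H),\qquad f(T)=\sum_{G:\,T\in D_G}\lambda_G\quad(T\in\mathcal T).$$

*Then all arrows of the graphs in $\mathcal G$ lie on edges of $\Gamma$. For each triple $T$, the difference $c_u(T)-f(T)$ is an integer and $0\leq f(T)<1$. Moreover, $f$ is not identically zero.*

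**Proof.** By (1), $c_G(\{a,b\})$ is the number of arrows between $a$ and $b$. This gives the first claim.

If $T$ contains at most one edge of $\Gamma$, then $c_u(T)=f(T)=0$. If it contains three edges, then $c_u(T)=1$ by Lemma 1, and $f(T)=0$.

Suppose $T$ contains exactly two edges. Then $c_G(T)$ is the indicator of $T\in I(\Gamma,G)$. Since $\Gamma$ determines the middle node of the path, we have $I(\Gamma,H)=\bigcap_GI(\Gamma,G)$. Hence $c_u(T)-f(T)$ is the indicator of $T\in I(\Gamma,H)$. The same identity shows that no triple lies in all the classes $D_G$, so $f<1$.

Finally, $f=0$ would imply $u\in\mathsf S$ by Lemma 1. □

For $R\subseteq\mathcal T$ we write $f(R)=\sum_{T\in R}f(T)$. By Lemma 3, $u$ passes a test $\sum_Tw(T)\,c_u(T)$ with integer weights $w(T)$ iff $\sum_Tw(T)f(T)$ is an integer.

### 4.2. Random classes of triples

Put
$$r=2^{13}n^2,\qquad J=\{2,3,\ldots,\lceil\log|\mathcal T|\rceil+2\}.$$
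Since $|\mathcal T|\leq n^3/6$, we have $|J|\leq3\log n$. Given classes $R_{j,i}\subseteq\mathcal T$ for $j\in J$ and $1\leq i\leq r$, define for $D\subseteq\mathcal T$

$$s_j(D)=\sum_{i=1}^r|R_{j,i}\cap D|,\qquad h_j(D)=\bigl|\{i;\ R_{j,i}\cap D\neq\emptyset\}\bigr|.$$

**Lemma 4** (*sampling*). *Let $\mathcal D$ be a collection of at most $4^{n^2}$ subsets of $\mathcal T$. The classes $R_{j,i}$ can be chosen so that, for all $j\in J$ and $D\in\mathcal D$ with $q=2^{-j}|D|\leq1$,*

$$s_j(D)\leq\Bigl(q+\frac1{32}\Bigr)r,\qquad h_j(D)\geq\Bigl(q-\frac{q^2}2-\frac1{32}\Bigr)r. \tag{4}$$

**Proof.** Put each triple into $R_{j,i}$ with probability $2^{-j}$, all choices being independent. Then $s_j(D)$ is binomial with mean $qr$. Also, $h_j(D)$ is binomial with mean at least $(1-e^{-q})r\geq(q-q^2/2)r$. Both means are at most $r$.

By the Chernoff bounds [6, Theorem 2.1], a deviation of $r/32$ from the mean in a given direction has probability at most
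$$\exp\Bigl(-\frac{(r/32)^2}{3r}\Bigr)=e^{-8n^2/3}.$$
So the probability that some required inequality fails is at most $6\log n\cdot4^{n^2}e^{-8n^2/3}<e^{-n^2}$. □

The constants in (4) were chosen so that

$$2\Bigl(q-\frac{q^2}2-\frac1{32}\Bigr)-\Bigl(q+\frac1{32}\Bigr)=q-q^2-\frac3{32}\geq\frac1{64}\qquad\text{for }\frac18\leq q\leq\frac12. \tag{5}$$

## 5. Nearly quadratic systems of tests

### 5.1. The standard imset polytope

We aim to find a sampled class in which exactly one triple is fractional, since the sum over such a class cannot be an integer. The difficulty is that $f$ may be spread over many triples with very small values.

We overcome this by a counting property of acyclic graphs. Once the underlying undirected graph is fixed, an acyclic orientation is described by $n\log n$ bits. Lemma 4 can therefore control about $n/\log n$ orientations at once.

**Theorem 1.** *For every $n\geq3$,*
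$$\binom n2\leq\tau(\mathsf P)\leq2^{23}\,n^2\log n.$$
*Thus there are $O(n^2\log n)$ linear forms with integer coefficients such that any $u\in\mathsf P$ at which they all take integer values is a standard imset.*

**Proof.** The lower bound is Lemma 2. For $n<2^{30}$, the upper bound follows from $\tau(\mathsf P)\leq n^3/6$. Assume $n\geq2^{30}$ and put $K=\lfloor n/\log n\rfloor$. Then

$$K-1>768\sqrt n. \tag{6}$$

*The tests.* Let $\mathcal D$ consist of all classes
$$\bigl(I(\Gamma,G_1)\cup\dots\cup I(\Gamma,G_K)\bigr)\setminus I(\Gamma,H).$$
Here $\Gamma$ is an undirected graph, $G_1,\ldots,G_K$ are acyclic orientations of $\Gamma$, not necessarily distinct, and $H$ is an orientation of some of the edges of $\Gamma$. There are $4^{\binom n2}$ pairs $(\Gamma,H)$, and each $\Gamma$ has at most $n!$ acyclic orientations. Hence
$$|\mathcal D|\leq2^{n^2}\cdot2^{Kn\log n}\leq4^{n^2}.$$
Fix classes $R_{j,i}$ given by Lemma 4 for this collection.

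Fix also an injective labelling
$$\ell=(\ell_1,\ldots,\ell_{12}):\mathcal T\to\{0,1,\ldots,\lceil n^{1/4}\rceil-1\}^{12}.$$
It exists because the target has at least $n^3$ elements. For distinct triples, the Euclidean norm satisfies

$$0<\|\ell(T)-\ell(T')\|^2\leq12\sqrt n. \tag{7}$$

The system consists of the components $c_u(A)$ for all pairs $A$ and, for every $R=R_{j,i}$, of the fourteen sums

$$\sum_{T\in R}c_u(T),\qquad\sum_{T\in R}\ell_p(T)\,c_u(T)\quad(1\leq p\leq12),\qquad\sum_{T\in R}\|\ell(T)\|^2c_u(T). \tag{8}$$

Its size is at most $\binom n2+14r|J|\leq2^{19}n^2\log n$.

Suppose that some $u\in\mathsf P\setminus\mathsf S$ passes all these tests. Write $u=\sum_{G\in\mathcal G}\lambda_Gu_G$ with acyclic graphs $G$ and positive weights summing to 1, and use the notation of Lemma 3. Since the vectors $c_G$ are zero-one, every $G\in\mathcal G$ is an orientation of $\Gamma$. Consequently, any union of between 1 and $K$ of the classes $D_G$ belongs to $\mathcal D$.

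*Step 1: choosing the sampling rate.* Let $\mu=\max_G|D_G|$, which is positive because $f\neq0$. Put $j=\lceil\log\mu\rceil+2\in J$ and $q_0=2^{-j}\mu$, so that $1/8<q_0\leq1/4$. From now on we omit the index $j$. By (4),

$$\sum_{i=1}^rf(R_i)=\sum_{G\in\mathcal G}\lambda_G\,s(D_G)\leq\Bigl(q_0+\frac1{32}\Bigr)r. \tag{9}$$

Each $f(R_i)$ is a non-negative integer, by the first test in (8).

*Step 2: a union of at most $K$ classes $D_G$ has at most $2\mu$ elements.* Otherwise, add the classes one by one and stop when the size first exceeds $2\mu$. This gives a union $D\in\mathcal D$ with $2\mu<|D|\leq3\mu$, so $2q_0<2^{-j}|D|\leq3/4$. As $q-q^2/2$ increases on $[0,1]$, (4) yields

$$h(D)\geq\Bigl(2q_0-2q_0^2-\frac1{32}\Bigr)r\geq\Bigl(\frac32q_0-\frac1{32}\Bigr)r>\Bigl(q_0+\frac1{32}\Bigr)r.$$

But $f$ is positive on $D$, so $f(R_i)\geq1$ whenever $R_i$ meets $D$. This contradicts (9).

*Step 3: one such union carries almost all the sampled weight.* Let $E_1$ be a class $D_G$ of size $\mu$. For $k=1,\ldots,K-1$, choose $G\in\mathcal G$ maximizing $s(D_G\setminus E_k)$ and put $E_{k+1}=E_k\cup D_G$. By Step 2 and (4), $s(E_K)\leq r$.

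The function $s$ is additive on disjoint classes, so some $k<K$ has $s(E_{k+1}\setminus E_k)\leq r/(K-1)$. Put $E=E_k$. The maximal choice implies $s(D_G\setminus E)\leq r/(K-1)$ for *every* $G\in\mathcal G$. Therefore

$$\sum_{i=1}^rf(R_i\setminus E)=\sum_{G\in\mathcal G}\lambda_G\,s(D_G\setminus E)\leq\frac r{K-1}. \tag{10}$$

*Step 4: isolating a fractional triple.* We have $\mu\leq|E|\leq2\mu$, so $1/8<2^{-j}|E|\leq1/2$. The number of indices $i$ with $|R_i\cap E|=1$ is at least $2h(E)-s(E)$. By (4) and (5), this is at least $r/64$. By (10), one of these classes, say $R$, satisfies
$$R\cap E=\{T_0\},\qquad f(R\setminus\{T_0\})\leq\frac{64}{K-1}.$$

Consider the number
$$\sigma=\sum_{T\in R}\|\ell(T)-\ell(T_0)\|^2f(T).$$
Expanding the square expresses $\sigma$ as an integer combination of the fourteen sums (8), with $f$ in place of $c_u$. So $\sigma$ is an integer. The term for $T_0$ vanishes, and hence (6) and (7) give
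$$0\leq\sigma\leq12\sqrt n\cdot\frac{64}{K-1}<1.$$

Thus $\sigma=0$, and by (7) the function $f$ vanishes on $R\setminus\{T_0\}$. The integer $f(R)$ then equals $f(T_0)$. However, $f(T_0)>0$ since $T_0\in E$, and $f(T_0)<1$ by Lemma 3. This contradiction proves that the system is decisive. □

**Remark.** Two devices in this proof come from elsewhere. Sampling at geometrically decreasing rates to isolate one element goes back to Valiant and Vazirani [14]. Recognizing a non-negative vector with one-point support from its moments of order 0, 1 and 2 is familiar from data stream algorithms [3]. In that setting the values of the moments are known, whereas here we only know that they are integers. Steps 2 and 3 compensate for this by making $\sigma$ smaller than 1.

### 5.2. The outer approximation

Points of $\mathsf Q$ may require graphs with directed cycles, for which the bound $n!$ is not available. We can still weaken both hypotheses of [12, Theorem 1] together, at the cost of another logarithmic factor.

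**Theorem 2.** *For every $n\geq3$,*
$$\binom n2\leq\tau(\mathsf Q)\leq2^{17}\,n^2\log^2n.$$
*The upper bound is achieved by tests that are unweighted sums of components of $c_u$ indexed by pairs or triples.*

**Proof.** The lower bound is again Lemma 2. Let $\mathcal D$ consist of all classes $I(\Gamma,G)\setminus I(\Gamma,H)$, where $H\subseteq G$ are sets of arrows lying on edges of $\Gamma$. A pair of nodes is either a non-edge, or an edge with three possibilities for each of its two arrows. So $|\mathcal D|\leq10^{\binom n2}\leq4^{n^2}$, and Lemma 4 provides classes $R_{j,i}$.

Give the triples distinct binary codes of length $\lceil\log|\mathcal T|\rceil=|J|-1$. We test:

- the components $c_u(A)$ for all pairs $A$;
- the sum of $c_u$ over each $R_{j,i}$;
- for each $R_{j,i}$ and each code position, the sum of $c_u$ over those triples in $R_{j,i}$ whose code has 1 in that position.

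This makes at most $\binom n2+r|J|^2\leq2^{17}n^2\log^2n$ tests.

Suppose that $u\in\mathsf Q\setminus\mathsf S$ passes them. By (F1), Lemma 3 applies, and all the classes $D_G$ belong to $\mathcal D$. Define $\mu$, $j$ and $q_0$ as in Step 1 above. As there, the numbers $f(R_i)$ are non-negative integers satisfying (9).

Let $D$ be a class $D_G$ of size $\mu$. By (4), (5) and (9), we have $2h(D)>\sum_if(R_i)$. Every $R_i$ meeting $D$ has $f(R_i)\geq1$, so one of them has $f(R_i)=1$.

Since $f<1$, this class contains two triples on which $f$ is positive. Their codes differ in some position. The sum of $f$ over the triples of $R_i$ with 1 in that position lies strictly between 0 and 1. So $u$ fails the corresponding test, a contradiction. □

## 6. Graphs with a bounded number of parents

In applications the number of parents is usually limited. For $k\geq1$, let $\mathsf P_k$ be the convex hull of the standard imsets of acyclic graphs in which every node has at most $k$ parents. For fixed $k$ we can determine the order of $\tau(\mathsf P_k)$. The proof adapts the expansion argument used in the recovery of sparse non-negative vectors, see [7].

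**Theorem 3.** *For all $n\geq3$ and $k\geq1$,*
$$(n-2)\log n\leq\tau(\mathsf P_k)\leq128\,k^2\,n\log n.$$
*In particular, $\tau(\mathsf P_k)=\Theta(n\log n)$ for every fixed $k$.*

**Proof.** Each of the $n^{n-2}$ trees over $N$ can be oriented away from a root. This gives distinct standard imsets in $\mathsf P_k$, so the lower bound follows from Lemma 2.

Let $V$ be the class of all pairs and triples, and put $t=n\binom{k+1}2$ and $d=\lceil\log|V|\rceil+2$. By (1) and convexity,

$$\sum_{A\in V}c_u(A)\leq t\qquad\text{for every }u\in\mathsf P_k. \tag{11}$$

Choose $d$ independent uniformly random maps $V\to\{1,\ldots,32t\}$. Call their $32td$ fibres *cells*, counting fibres of different maps separately. We claim that, with positive probability,

$$\text{every }W\subseteq V\text{ with }1\leq|W|\leq2t\text{ meets more than }d|W|/2\text{ cells.} \tag{12}$$

Fix $W$ with $|W|=w\leq2t$ and reveal its $dw$ images one by one. Each falls into an already occupied cell with conditional probability at most $1/16$. If $W$ violates (12), this happens at least $dw/2$ times, which has probability at most $2^{dw}16^{-dw/2}=2^{-dw}$. The sum over all $W$ is at most $\sum_{w\geq1}(|V|2^{-d})^w\leq1/3$. This proves the claim.

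Fix maps satisfying (12), and test the sum of $c_u$ over each cell. Since $t\leq k^2n$ and $d\leq4\log n$, the number of tests is as stated.

Let $u\in\mathsf P_k$ pass these tests, and let $U$ be the class of $A\in V$ with $c_u(A)\notin\mathbb Z$. A cell meeting $U$ has sum at least 1, so (11) shows that $U$ meets at most $dt$ cells. By (12), $U$ has no subset of size $2t$.

A cell with an integer sum cannot contain exactly one member of $U$. Hence $U$ meets at most $d|U|/2$ cells, and (12) forces $U=\emptyset$. Lemma 1 now gives $u\in\mathsf S$. □

## 7. Conclusions

The conclusion of the lattice point theorem of [12] already follows from $n^{2+o(1)}$ integrality conditions, both on $\mathsf P$ and on $\mathsf Q$. The exponent 2 is optimal. By Proposition 1, it cannot be reached by testing single components of either the standard or the characteristic imset.

Two questions remain open. The first is the exact order of growth: our upper and lower bounds differ by a factor of order $\log n$ for $\mathsf P$ and $\log^2n$ for $\mathsf Q$.

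The second is to find an explicit system of nearly quadratic size with moderate constants. The random classes behind Theorems 1 and 2 can be drawn in polynomial time and fail with probability less than $e^{-n^2}$, but we have no efficient way to certify a particular choice. Moreover, with our constants these systems are smaller than the cubic one only for very large $n$, so we do not claim a faster learning algorithm.
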